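\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{assumption}[theor]{Assumption}

\newcommand{\tO}{\widetilde O_P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hopt}{h_n^{opt}}

\begin{document}

\title{A short proof of the limit theorem for a single-index estimator with jointly selected bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Hristache, Li and Patilea (2016) for the single-index estimator that maximizes a pseudo-likelihood jointly in the index and the bandwidth. The proof rounds the parameters to a finite grid and expands the criterion once, conditionally on the covariates. It uses no $U$-process theory and no derivative of the kernel estimator with respect to the index. It also shows that the original statement needs a correction. The assertion about the bandwidth holds as stated, but a trimming built on a pilot direction adds a bias to the index estimator. The centered normal limit holds when the pilot error is $o(n^{-1/10})$, and a Gaussian example shows that this rate cannot be relaxed.
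\end{abstract}

\section{Introduction}

This paper concerns regression models in which the conditional mean is an unknown function of a linear index and the conditional variance is a known function of that mean and of a nuisance parameter. A typical case is a count $Y$ with mean $r=r_0(Z^\top\theta_0)$ and variance $r(1+\alpha r)$ given the covariates $Z$, as in Poisson regression with unobserved heterogeneity. Hristache, Li and Patilea (2016), henceforth HLP, insert a leave-one-out kernel estimator of $r_0$ into a pseudo-likelihood and maximize over both the index $\theta$ and the bandwidth $h$. Their main result, Theorem 3.1, states that the index estimator is $\sqrt n$-asymptotically normal and that the selected bandwidth is asymptotically optimal.

Joint optimization in $(\theta,h)$ goes back to H\"ardle, Hall and Ichimura (1993), who treat least squares with $\theta$ within $O(n^{-1/2})$ of $\theta_0$ and $h$ of order $n^{-1/5}$. HLP work on much larger sets. Their proof rests on three lemmas quoted from Delecroix, Hristache and Patilea (2006), whose long proofs use the maximal inequalities of Sherman (1994) for degenerate $U$-processes. Escanciano, Jacho-Ch\'avez and Lewbel (2014) give related uniform expansions that allow random bandwidths and trimming.

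The first contribution of this paper is a direct proof that uses none of these results. We expand the criterion with an error proportional to the error of the kernel smoother at the current bandwidth. At that precision the remainders involving the kernel have a power of $n$ to spare, so a union bound over a grid replaces empirical process theory.

The tools are classical. Discretization is used in this context by H\"ardle and Marron (1985) and H\"ardle, Hall and Ichimura (1993), and the separation of the criterion into a part in $\theta$ and a part in $h$ comes from the latter paper. Our bound for multilinear forms is a standard symmetrization argument (de la Pe\~na and Gin\'e (1999)). The orthogonality property of the index model is found in Newey (1994). Xu, Jia, Chen and Chen (2026) also condition on the indices and bound a quadratic form with zero diagonal, for a different criterion with Gaussian covariates.

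The second contribution is a correction. HLP trim the observations using a pilot direction $\theta_n$ that may approach $\theta_0$ very slowly. In that generality their normal limit is false. It is known that the trimming should be a function of the index; see Klein and Shen (2010) and Lopez, Patilea and Van Keilegom (2013). We show that trimming along $\theta_n$ creates a bias of order $h^2\|\theta_n-\theta_0\|$. We identify this bias for every nonrandom pilot sequence allowed by HLP, and recover their conclusion when it is negligible. Pilots estimated from the same sample are covered for almost every trimming level.

Section \ref{s:pml} defines the estimator and outlines the argument. Section \ref{s:res} states the theorem and the counterexample, Section \ref{s:two} treats estimated pilots, and Section \ref{s:con} concludes. Assumptions and proofs are in the Appendix.

\section{Semiparametric PML with nuisance parameter}\label{s:pml}

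We observe $n$ independent copies $(Y_i,Z_i)$ of $(Y,Z)\in\mathbb R\times\mathbb R^d$. The first component of $\theta$ is fixed at one. We identify $\delta=\theta-\theta_0$ with its last $d-1$ components and write $\widetilde Z$ for the last $d-1$ components of $Z$. Let $f(t;\theta)$ be the density of $Z^\top\theta$. Let $r(t;\theta)$, $v(t;\theta)$ and $m(t;\theta)$ be the mean of $Y$, the variance of $Y$ and the mean of $\widetilde Z$ given $Z^\top\theta=t$, and put $\gamma=rf$. A subscript $0$ on these functions means $\theta=\theta_0$, and primes are derivatives in $t$. The model is
\begin{equation}\label{sim}
Y=r_0(U)+\eps,\qquad U=Z^\top\theta_0,\qquad E(\eps\mid Z)=0 .
\end{equation}
HLP also specify $Var(Y\mid Z)=g(r_0(U),\alpha_0)$. This guides the choice of the criterion, but our proofs do not need it.

\subsection{Linear exponential families}

Let $\psi(y,r;\alpha)=B(r,\alpha)+C(r,\alpha)y+D(y,\alpha)$ be the log-density of a linear exponential family with mean $r$ and nuisance parameter $\alpha$ (Gouri\'eroux, Monfort and Trognon (1984)). We use only the identity
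\begin{equation}\label{score}
\partial_r\psi(y,r;\alpha)=w(r,\alpha)(y-r),\qquad w=\partial_rC .
\end{equation}
For example, $w=1/\{r(1+\alpha r)\}$ for the Negative Binomial family and $w=1/\alpha$ for the normal family.

\subsection{The semiparametric estimator}

With $K_h=K(\cdot/h)/h$, the leave-one-out estimators at the $i$th observation are
\[
\widehat f_i(\theta,h)=\frac1{n-1}\sum_{j\ne i}K_h\big((Z_i-Z_j)^\top\theta\big),\qquad
\widehat r_i(\theta,h)=\frac{\sum_{j\ne i}Y_jK_h\big((Z_i-Z_j)^\top\theta\big)}{(n-1)\widehat f_i(\theta,h)} .
\]
Let $\Theta_n=\{\theta:\|\theta-\theta_0\|\le d_n\}$ and $\mathcal H_n=[c_nn^{-1/4},c_n^{-1}n^{-1/8}]$. Given statistics $\widetilde\alpha_n$ converging in probability to some $\alpha^*$, define
\begin{equation}\label{est}
(\widehat\theta,\widehat h)=\underset{\theta\in\Theta_n,\ h\in\mathcal H_n}{\arg\max}\
\frac1n\sum_{i=1}^n\tau_i\,\psi\big(Y_i,\widehat r_i(\theta,h);\widetilde\alpha_n\big).
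\end{equation}
The trimming depends on a level $c>0$, a pilot direction $\theta_n\in\Theta_n$ and a pilot bandwidth $h_n$:
\begin{equation}\label{trim}
\tau_i=\ind\{\widehat f_i(\theta_n,h_n)\ge c\}.
\end{equation}
HLP carry out most of their analysis with the ideal trimming $\tau_i^0=\ind\{f_0(U_i)\ge c\}$. We allow this choice too, and then set $\theta_n=\theta_0$.

\subsection{Methodology}

Let $Q(\theta,h)$ be the criterion in (\ref{est}) minus its value when each $\widehat r_i$ is replaced by $r_0(U_i)$. The error of the smoother has size $a=a(h)=h^2+(nh)^{-1/2}$, up to logarithms. Throughout $\mathcal H_n$,
\begin{equation}\label{rates}
n^{-2/5}\le a\le 2n^{-1/4},\qquad h\le a/h\le 2n^{-1/8}.
\end{equation}
We prove that, with the constants $C_1,C_2$ and the matrix $J$ of Section \ref{s:res},
\[
Q(\theta,h)=-C_1h^4-\frac{C_2}{nh}+o_P(a^2)+\delta^\top L-\tfrac12\delta^\top J\delta+R .
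\]
The $o_P(a^2)$ term and the vector $L=o_P(a)$ do not depend on $\theta$. The remainder $R$ is the sum of a term $o_P(\|\delta\|^2)$ and a term of order $n^{-1/8}a\|\delta\|$, up to logarithms.

We deduce the behavior of $\widehat h$ first. Both $\delta^\top L$ and $R$ are $o_P(a^2+\|\delta\|^2)$, so $\widehat h$ nearly minimizes $C_1h^4+C_2/(nh)$. Then $a(\widehat h)$ has order $n^{-2/5}$. Since $1/8+2/5>1/2$, the remainder is also negligible for the estimation of $\theta_0$, and $\widehat\theta-\theta_0$ is close to $J^{-1}L$.

\section{Asymptotic results}\label{s:res}

Put $K_1=\int u^2K(u)\,du$, $K_2=\int K^2(u)\,du$, $w^*=w(r_0(U),\alpha^*)$ and
\[
\dot r=\partial_\theta\big[r(Z^\top\theta;\theta)\big]_{\theta=\theta_0},\qquad
\beta=\frac{K_1}2\Big(r_0''+\frac{2r_0'f_0'}{f_0}\Big).
\]
A subscript $i$ denotes evaluation at the $i$th observation. Define
\[
C_1=\tfrac12E[\tau^0w^*\beta(U)^2],\qquad
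C_2=\tfrac12K_2E\Big[\tau^0w^*\frac{v_0(U)}{f_0(U)}\Big],\qquad
\hopt=\Big(\frac{C_2}{4C_1n}\Big)^{1/5},
\]
\[
I=E[\tau^0(w^*\eps)^2\,\dot r\dot r^\top],\qquad J=E[\tau^0w^*\dot r\dot r^\top].
\]
HLP give $C_1$ and $C_2$ the opposite sign, which leaves $\hopt$ unchanged. They write $v_0(U)$ in place of $\eps^2$ in $I$, which gives the same matrix when $Var(Y\mid Z)$ is a function of $U$, as in their model. Finally, let
\[
V_n=\frac1{\sqrt n}\sum_{i=1}^n\tau_i^0w_i^*\eps_i\dot r_i,\qquad
b_n=\frac1n\sum_{i=1}^n\tau_i\,w(r_0(U_i),\widetilde\alpha_n)\,\beta(U_i)\,\dot r_i .
\]

\begin{theor}\label{main}
Let the assumptions of Appendix \ref{a:ass} hold. Let the trimming be either the ideal one or (\ref{trim}) with any nonrandom sequence $\theta_n\in\Theta_n$. Then $\widehat h/\hopt\to1$ in probability, and
\begin{equation}\label{repr}
\widehat\theta-\theta_0=J^{-1}\big\{n^{-1/2}V_n-(\hopt)^2b_n\big\}+o_P\big(n^{-1/2}+n^{-2/5}\|b_n\|\big),
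\end{equation}
where $b_n=O_P(\|\theta_n-\theta_0\|+n^{-1/4})$. In particular, for the ideal trimming, and for (\ref{trim}) whenever $\theta_n-\theta_0=o(n^{-1/10})$,
\begin{equation}\label{clt}
\sqrt n(\widehat\theta-\theta_0)\overset{\mathcal D}\longrightarrow\mathcal N(0,J^{-1}IJ^{-1}).
\end{equation}
\end{theor}

By (\ref{repr}), the usual representation $\sqrt n(\widehat\theta-\theta_0)=J^{-1}V_n+o_P(1)$ holds if and only if $b_n=o_P(n^{-1/10})$. HLP assert (\ref{clt}) for every $\theta_n\in\Theta_n$. The next result shows that this fails, and that the exponent $1/10$ is exact.

\begin{proposition}\label{counter}
Let $Z=(Z^{(1)},Z^{(2)})^\top$ and $Y=Z^{(1)}+\eps$, where $Z^{(1)},Z^{(2)},\eps$ are independent standard normal variables, so that $\theta_0=(1,0)^\top$. Use the normal family with $\widetilde\alpha_n=1$, the quartic kernel, and the trimming (\ref{trim}) with $0<c<(2\pi)^{-1/2}$ and $\theta_n=(1,d_n)^\top$, where $d_n=n^{-s}$. If $0<s<1/10$, then $\sqrt n(\widehat\theta-\theta_0)\to-\infty$ in probability. If $s=1/10$, the limit is normal with a strictly negative mean.
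\end{proposition}

This example meets the assumptions of HLP.\footnote{Their Assumption A.5, which literally asks a matrix of rank one to be positive definite, is read as the absence of an affine relation among the covariates.} The gap in their proof is the passage from the ideal trimming to (\ref{trim}). That step bounds the size of the difference between the two criteria, but not its variation in $\theta$ at the scale that determines the maximizer.

\section{Two-step semiparametric PML}\label{s:two}

In the two-step procedure, the pilot $\theta_n$ is computed from the same sample, so the trimming depends on the responses. The proof extends to this case with no assumption on how the pilot is constructed.

\begin{cor}\label{two}
Let $\theta_n\in\Theta_n$ be any sequence of statistics not depending on $c$. For Lebesgue-almost every $c$ at which the assumptions of Appendix \ref{a:ass} hold, $\widehat h/\hopt\to1$ in probability, and (\ref{clt}) holds if $\theta_n-\theta_0=o_P(n^{-1/10})$. If also $Var(Y\mid Z)=1/w^*$, the limit variance is $J^{-1}$.
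\end{cor}

\emph{Remark.} For an arbitrary estimated pilot we do not prove the result at every level $c$. If the pilot is rounded to a nonrandom grid of polynomial size, the proof applies to every $c$ with $P(|f_0(U)-c|\le s)=O(s)$ as $s\to0$.

\section{Conclusion}\label{s:con}

One expansion of the pseudo-likelihood on a finite grid gives first the optimality of the bandwidth and then the distribution of the index estimator. The nuisance parameter needs only to be estimated consistently. The pilot direction used for trimming must in general be accurate to $o(n^{-1/10})$, because its error multiplies a smoothing bias of order $n^{-2/5}$.

\appendix

\section{Appendix: Assumptions}\label{a:ass}

The set $\Theta$ is compact and has $\theta_0$ in its interior. The letter $\eta$ denotes a small positive constant that may change from place to place.

\begin{assumption}
Model (\ref{sim}) holds, $E|Y|^{4+\eta}<\infty$, and $Ee^{\lambda\|Z\|}<\infty$ for some $\lambda>0$.
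\end{assumption}

\begin{assumption}
The density $f$ is H\"older continuous on $\mathbb R\times\Theta$, with exponent $\kappa\in(0,1]$. For $t$ in any compact set and $\theta\in\Theta$, the functions $r$ and $v$ are continuous, and $f''$, $\gamma''$, $m''$ and the partial derivative $\partial_\theta r(t;\theta)$ exist and are Lipschitz in $(t,\theta)$.
\end{assumption}

\begin{assumption}
The kernel $K$ is a symmetric, Lipschitz, compactly supported probability density.
\end{assumption}

\begin{assumption}\label{as:w}
The parameter $\alpha$ ranges over an interval $N$, and $\widetilde\alpha_n\to\alpha^*\in N$ in probability. For each $c'>0$, the set $\{r_0(t):f_0(t)\ge c'\}$ has a closed $\eta$-neighborhood $\mathcal R$ such that, on $\mathcal R\times N$, the function $w$ is positive, bounded and continuously differentiable in $\alpha$, and $\partial_rw$ is bounded and Lipschitz.
\end{assumption}

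\begin{assumption}
Either $d_n\ln n\to0$, or $Z$ is bounded and $d_n\to0$. The pilot bandwidth is nonrandom and $n^{\eta-1/2}\le h_n\le n^{-\eta}$ for large $n$.
\end{assumption}

\begin{assumption}\label{as:nd}
$J$ is nonsingular, $C_1,C_2>0$, $\sqrt n\,d_n\to\infty$, $1\le c_n=o(n^{1/20})$, and $P(f_0(U)=c)=0$.
\end{assumption}

The first five assumptions follow from those of HLP. Assumption \ref{as:nd} spells out what their theorem presupposes. Its first two conditions make $J^{-1}$ and $\hopt$ meaningful, and the third is necessary for a nondegenerate normal limit. The fourth is the slow growth of $c_n$ that keeps $\hopt$ inside $\mathcal H_n$. The last is used in their proof and follows from their Assumption A.6 for small $c$.

The set $\mathcal R$ is a finite union of intervals. Integrating $\partial_rw$ from one point of each shows that $w$ is Lipschitz in $\alpha$ near $\alpha^*$, uniformly on $\mathcal R$.

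\section{Appendix: Technical lemmas}

We write $\tO(x_n)$ for a quantity bounded by $x_nR_n$, where $R_n=O_P(\ln^pn)$ for some fixed $p$. The factor $x_n$ may be random, and $o_P(x_n)$ is understood in the same way. Bounds are uniform in the observation indices, and constants in $O(\cdot)$ are nonrandom. ``Polynomially many'' means $O(n^p)$ for a fixed $p$. For $x\in\mathbb R^n$ let $\|x\|_4=(n^{-1}\sum x_i^4)^{1/4}$. Vector-valued quantities are treated by components.

We use three classical inequalities; see Bonami (1970), de la Pe\~na and Gin\'e (1999) and Boucheron, Lugosi and Massart (2013). Let $x_1,\dots,x_n$ be independent and centered, and let $q\ge2$.
\begin{itemize}
\item \emph{Bernstein.} If $|x_i|\le M$ and $\sum Ex_i^2\le S^2$, then $P(|\sum x_i|>S\sqrt{2t}+Mt)\le2e^{-t}$.
\item \emph{Marcinkiewicz--Zygmund.} $E|n^{-1/2}\sum x_i|^q\le B_q\,n^{-1}\sum E|x_i|^q$, where $B_q$ depends only on $q$.
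\item \emph{Bonami.} If the $x_i$ are random signs and $\Pi$ is a homogeneous multilinear polynomial of degree $k$ in them, then $(E|\Pi|^q)^{1/q}\le q^{k/2}(E\Pi^2)^{1/2}$.
\end{itemize}

Put $F=(1+|Y|+|r_0(U)|)(1+\|Z\|)$. By H\"older's inequality, $EF^4<\infty$.

\begin{lemma}\label{l:av}
Let $k\in\{1,2\}$. Consider polynomially many nonrandom functions $\phi(z;Y,Z)$, all bounded by a common multiple of $F^k$, with $\sup_zE\phi(z;Y,Z)^2\le s_\phi^2$. Uniformly in $i$ and $\phi$,
\[
\frac1{n-1}\sum_{j\ne i}\phi(Z_i;Y_j,Z_j)-E\phi(z;Y,Z)\big|_{z=Z_i}=\tO\big(s_\phi n^{-1/2}+n^{k/4-1}\big).
\]
\end{lemma}

\begin{proof}
With probability tending to one, $\max_jF_j\le n^{1/4}$. Replacing $\phi$ by $\phi\ind\{F\le n^{1/4}\}$ then leaves the sum unchanged and changes the mean by $O(n^{k/4-1})$. Apply Bernstein's inequality given $Z_i$, with $t=\ln^2n$, and add the probabilities over $i$ and $\phi$.
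\end{proof}

Let $X_i$ stand for either $Z_i$ or $U_i$. Call an array \emph{$X$-admissible} if it equals one of polynomially many given functions of $X_1,\dots,X_n$. Which one it equals may depend on all the data.

\begin{lemma}\label{l:form}
Let $k\le3$, and let $\xi_i=(\xi_i^1,\dots,\xi_i^k)$ be a fixed function of $(Y_i,Z_i)$ with $E(\xi_i\mid X_i)=0$ and $E\|\xi_i\|^4<\infty$. Let $A=(A_{i_1\dots i_k})$ be $X$-admissible and vanish unless its indices are distinct. Let $s(A)^2$ be the maximum over $i$ of the sum of the squared entries having $i$ among their indices. Then
\[
\frac1n\sum A_{i_1\dots i_k}\,\xi^1_{i_1}\cdots\xi^k_{i_k}=
\begin{cases}
\tO(n^{-1/2}\|A\|_4),&k=1,\\
\tO(n^{-1/2}s(A)),&k=2,\\
\tO(n^{-1/4}s(A)),&k=3.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $A(\xi)$ for the sum. Given the $X_i$, let $\xi'$ be an independent copy of $\xi$, and put $\zeta_i=\|\xi_i-\xi_i'\|$. Rescale each nonzero candidate array so that $n^{1/2}\|A\|_4=1$ if $k=1$, and $n^{k/4}s(A)=1$ otherwise. Then
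\[
\sum A_{i_1\dots i_k}^2\zeta_{i_1}^2\cdots\zeta_{i_k}^2\le\|\zeta\|_4^{2k}.
\]
For $k=1$ this is the Cauchy--Schwarz inequality. For $k\ge2$, the arithmetic-geometric mean inequality bounds the sum by $s(A)^2\sum\zeta_i^{2k}\le s(A)^2(\sum\zeta_i^4)^{k/2}$.

Since the indices are distinct, $A(\xi)=E[A(\xi-\xi')\mid X,\xi]$. Multiplying the differences $\xi_i-\xi_i'$ by independent random signs does not change their conditional law. Use Jensen's inequality, and then Bonami's inequality for the signs with $q=\ln n$. For $O(n^p)$ candidates this gives
\[
E\max_A|A(\xi)|=O(n^{p/q}q^{k/2})\,E\|\zeta\|_4^k=O(\ln^{k/2}n).\qedhere
\]
\end{proof}

\paragraph{Localization.}
Since $f$ is a H\"older continuous density, it is bounded and $\Lambda=\{t:f_0(t)\ge c/2\}$ is compact. Fix a closed $\eta$-neighborhood $\Lambda'$ of $\Lambda$ such that $f\ge c/4$ on $\Lambda'\times\Theta_n$ for large $n$. It is a finite union of intervals, on which $r_0''$ and $\beta$ are Lipschitz.

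Let $\ell_n=1+(2/\lambda)\ln n$, or let $\ell_n\ge1$ be a constant bound for $\|Z\|$ if there is one. Then $P(\|Z\|>\ell_n)=O(n^{-2})$ and $\ell_nd_n\to0$. We work on the event $\max_i\|Z_i\|\le\ell_n$, on which $\max_i|Z_i^\top\theta-U_i|\to0$ uniformly over $\Theta_n$.

\begin{lemma}\label{l:pop}
For $\theta\in\Theta_n$ and large $n$:

a) If $U$ and $Z^\top\theta$ lie in the same interval of $\Lambda'$, then
\[
r(Z^\top\theta;\theta)-r_0(U)=\delta^\top\dot r+O\big((1+\|Z\|)^2\|\delta\|^2\big).
\]

b) If $U\in\Lambda'$, then $\dot r=r_0'(U)\{\widetilde Z-m_0(U)\}$, and hence $E(\dot r\mid U)=0$.

c) Uniformly on $\Lambda'$, $m(t;\theta)-m_0(t)=O(\|\delta\|)$.
\end{lemma}

\begin{proof}
a) Expand $r(Z^\top\theta;\theta)-r_0(Z^\top\theta)$ and $r_0(Z^\top\theta)-r_0(U)$ separately, using that $\partial_\theta r$ and $r_0'$ are Lipschitz. This gives the claim with $\dot r=r_0'(U)\widetilde Z+\partial_\theta r(U;\theta_0)$.

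b) Let $\varphi$ be smooth with support in the interior of $\Lambda'$. By (\ref{sim}),
\[
E\big[\varphi(Z^\top\theta)\{r(Z^\top\theta;\theta)-r_0(U)\}\big]=0 .
\]
Divide by $\|\delta\|$ and let $\delta\to0$ along a coordinate axis. The event $\|\delta\|\|Z\|>\eta$ has exponentially small probability and contributes $o(1)$, by the Cauchy--Schwarz inequality. On its complement, a) allows dominated convergence. Thus $E[\varphi(U)\dot r]=0$ for all such $\varphi$, that is, $\partial_\theta r(\cdot;\theta_0)=-r_0'm_0$ on $\Lambda'$.

c) Let $\mu=m(\cdot;\theta)-m_0$ and take $\varphi\ge0$ as above, not identically zero. Then
\[
\int\varphi(t)\mu(t)f(t;\theta)\,dt=E\big[\varphi(Z^\top\theta)\{\widetilde Z-m_0(Z^\top\theta)\}\big]=O(\|\delta\|),
\]
because the expectation is Lipschitz in $\theta$ and vanishes at $\theta_0$. So each component of $\mu$ is $O(\|\delta\|)$ at some point of the support of $\varphi$. Use two functions $\varphi$ with disjoint supports in each interval of $\Lambda'$. Since $\mu''=O(\|\delta\|)$, linear interpolation through the two points gives the claim.
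\end{proof}

\paragraph{The grid.}
Fix $n^{-5}$-nets, with polynomially many points, of $\Theta_n$, of $\mathcal H_n$ and of a neighborhood of $\alpha^*$ in $N$. Include $\theta_0$, $\hopt$ and, if it is nonrandom, $\theta_n$.

Let $\mathcal I=\{i:U_i\in\Lambda\}$. For $i\in\mathcal I$ write $\widehat r_i(\theta,h)=\sum_jW_{ij}(\theta)Y_j$, where $W_{ii}(\theta)=0$. Set the other rows of $W(\theta)$ to zero and put $W=W(\theta_0)$. For $i\in\mathcal I$ define
\begin{align*}
e_i&=\widehat r_i(\theta_0,h)-r_0(U_i)=\bar e_i+\nu_i,&
\nu_i&=\sum_jW_{ij}\eps_j,\\
D_i&=\widehat r_i(\theta,h)-\widehat r_i(\theta_0,h)=\delta^\top\dot r_i+\rho_i,&
\rho_i&=\bar\rho_i+\sum_j\{W_{ij}(\theta)-W_{ij}\}\eps_j .
\end{align*}
Thus $\bar e_i$ and $\bar\rho_i$ are obtained from $e_i$ and $\rho_i$ by replacing each $Y_j$ with $r_0(U_j)$. At a given grid point they depend only on the covariates.

\begin{lemma}\label{l:ker}
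The following hold uniformly over $i\in\mathcal I$ and grid points $(\theta,h)$.

a) With probability tending to one, $\widehat f_i(\theta,h)\ge c/8$, and each row and column of $W(\theta)$ has $O(nh)$ nonzero entries, all of size $O(1/(nh))$. Moreover $W_{ij}(\theta)-W_{ij}=\tO(\|\delta\|/(nh^2))$.

b) $|\rho_i|+|\bar\rho_i|=O\big((1+\|Z_i\|)^2\|\delta\|^2\big)+\tO(n^{-1/8}\|\delta\|)$.

c) $e_i=\tO(a)$, $\ \bar e_i=h^2\beta(U_i)+\tO(ha)$, and $\ nh\sum_jW_{ij}^2\eps_j^2=K_2v_0(U_i)/f_0(U_i)+o_P(1)$.
\end{lemma}

\begin{proof}
Let $K$ vanish outside $[-k_0,k_0]$, and let $B_\theta$ be the event $|(z-Z)^\top\theta|\le2k_0h$. Since $P(B_\theta)=O(h)$ for all $z$, Lemma \ref{l:av} applied to $\ind_{B_\theta}$ gives the count of nonzero entries.

From now on take $z^\top\theta_0\in\Lambda$ and $\|z\|\le\ell_n$, and set the functions $\phi$ to zero for other $z$. We have $E[F^2\ind_{B_\theta}]=O(h\ln^2n)$. Indeed, the conditional second moments of $Y$ and of $r_0(U)=E(Y\mid Z)$ given $Z^\top\theta=t$ are at most $v+r^2$, which is bounded on $\Lambda'$, and the event $\|Z\|>\ell_n$ contributes $O(1/n)$.

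Call the difference between the values of a quantity at $\theta$ and at $\theta_0$ its \emph{increment}. Let $V$ be $1$, $Y$ or $r_0(U)$. Apply Lemma \ref{l:av} to $VK((z-Z)^\top\theta/h)$, and to its increment divided by $\ell_n\|\delta\|/h$. Both functions are $O(F\ind_{B_\theta\cup B_{\theta_0}})$. Hence
\[
\widehat\gamma_i=\frac1{n-1}\sum_{j\ne i}V_jK_h\big((Z_i-Z_j)^\top\theta\big)
\]
deviates from its mean given $Z_i$ by $\tO(a)$, and this deviation has increment $\tO(\|\delta\|a/h)$. For $V=Y$ or $r_0(U)$, that mean is
\[
\gamma(Z_i^\top\theta;\theta)+h^2\int\!\!\int_0^1u^2K(u)(1-s)\,\gamma''(Z_i^\top\theta+shu;\theta)\,ds\,du .
\]
The second term is $O(h^2)$ with increment $O(h^2\ell_n\|\delta\|)$. For $V=1$ the same holds with $f$ in place of $\gamma$. So, evaluating $\gamma,f,r$ at $(Z_i^\top\theta;\theta)$, both $\widehat\gamma_i-\gamma$ and $\widehat f_i-f$ are $\tO(a)$ with increments $\tO(\|\delta\|a/h)$.

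In particular $\widehat f_i\ge c/8$. Each $K_h((Z_i-Z_j)^\top\theta)$ has increment $O(\ell_n\|\delta\|/h^2)$ and only $O(nh)$ of them are nonzero, so $\widehat f_i$ has increment $\tO(\|\delta\|/h)$. This proves a).

Next,
\[
\widehat\gamma_i/\widehat f_i-r=\{(\widehat\gamma_i-\gamma)-r(\widehat f_i-f)\}/\widehat f_i ,
\]
where $r$ and $1/\widehat f_i$ are bounded with increments $\tO(\|\delta\|/h)$. The left side is therefore $\tO(a)$ with increment $\tO(\|\delta\|a/h)$. This gives $e_i=\tO(a)$ and, with Lemma \ref{l:pop}a) and (\ref{rates}), part b).

For $\bar e_i$, apply Lemma \ref{l:av} to $K_h(t-U)\{r_0(U)-r_0(t)\}$, where $t=z^\top\theta_0$. This function is bounded and has second moment $O(h)$, so the deviation is $\tO(\sqrt{h/n})=\tO(ha)$. Its mean is
\[
\tfrac12h^2K_1(\gamma_0''-r_0f_0'')(t)+O(h^3)=h^2\beta(t)f_0(t)+O(h^3).
\]
Divide by $\widehat f_i=f_0(U_i)+\tO(a)$. For the last claim, apply Lemma \ref{l:av} with $k=2$ to $K^2((t-U)/h)\eps^2$. The mean is $h\{K_2v_0(t)f_0(t)+o(1)\}$ and the deviation is $\tO(n^{-1/2})=o_P(h)$. Divide by $h\widehat f_i^{\,2}$.
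\end{proof}

A matrix with bounded absolute row and column sums is a bounded operator for $\|\cdot\|_4$, by Jensen's inequality. This applies to $W^\top$, and also $s(W)=O(a)$. So Lemma \ref{l:form} gives, for any data-dependent grid point $h$ and any $Z$-admissible vector $x$,
\begin{equation}\label{lin}
\Big|\frac1n\sum x_i\eps_i\Big|+\Big|\frac1n\sum x_i\nu_i\Big|=\tO\Big(\frac{\|x\|_4}{\sqrt n}\Big),\qquad
\frac1n\sum x_i\eps_i\nu_i=\tO\Big(\frac{a\max_i|x_i|}{\sqrt n}\Big).
\end{equation}

\section{Appendix: proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Moving $(\theta,h)$ to the nearest grid point changes $\widehat f_i$ and $\widehat\gamma_i$ by
$O(\ell_nh^{-2}n^{-5}\max_jF_j)=O_P(n^{-4})$. So $\widehat r_i$ changes by $O_P(n^{-4})$ for $i\in\mathcal I$, and the bounds on the number and size of the weights in Lemma \ref{l:ker}a) hold off the grid too. Let $\alpha$ be the grid point nearest to $\widetilde\alpha_n$. From now on we use $\alpha$ in $Q$ and $b_n$, which changes them by $O_P(n^{-5})$. In Parts I to III, $\theta_n$ may be any data-dependent grid point.

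\medskip
\emph{Part I: the trimming.} For the trimming (\ref{trim}), Lemma \ref{l:av} and the H\"older condition give
\begin{equation}\label{Gn}
G_n:=\max_i|\widehat f_i(\theta_n,h_n)-f_0(U_i)|
=\tO\Big(\frac1{\sqrt n\,h_n}\Big)+O\big(h_n^\kappa+\ell_n^\kappa\|\theta_n-\theta_0\|^\kappa\big)=o_P(1).
\end{equation}
As HLP observe, $|\tau_i-\tau_i^0|\le\ind\{|f_0(U_i)-c|\le G_n\}$. Hence, for either trimming, $\tau_i=0$ for all $i\notin\mathcal I$ with probability tending to one, and
\[
p_n:=\frac1n\sum|\tau_i-\tau_i^0|=o_P(1).
\]

Write $\av x=n^{-1}\sum_{i\in\mathcal I}\tau_ix_i$. Let $w_i$ and $w_i'$ be the values of $w$ and $\partial_rw$ at $(r_0(U_i),\alpha)$, and put $q_i=w_i-w_i'\eps_i$. If $H=H(Z)$ is $O(1+\|Z\|^2)$ on $\{U\in\Lambda\}$, then
\begin{equation}\label{lln}
\av{qH}=E[\tau^0w^*H]+o_P(1).
\end{equation}
To see this, replace $\alpha$ by $\alpha^*$ using the Lipschitz property, replace $\tau$ by $\tau^0$ at a cost $O_P(p_n^{1/2})$, and apply the law of large numbers.

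We now bound $b_n$. Let $\chi=w(r_0,\alpha)\beta r_0'\ind_{\Lambda'}$ and $T_i=Z_i^\top\theta_n$. Parts b) and c) of Lemma \ref{l:pop} give
\[
b_n=\frac1n\sum\tau_i\chi(U_i)\{\widetilde Z_i-m_0(U_i)\}
=\frac1n\sum\tau_i\chi(T_i)\{\widetilde Z_i-m(T_i;\theta_n)\}+O_P(\|\theta_n-\theta_0\|).
\]
For a fixed grid value of $(\theta_n,\alpha)$, the $\tau_i$ are functions of $T_1,\dots,T_n$. Given these variables, the terms of the last average are independent and centered. Its $q$th moment is thus $O(n^{-q/2})$ for every $q\ge2$, by the Marcinkiewicz--Zygmund inequality. Taking $q$ large, its maximum over the grid is $O_P(n^{-1/4})$. This proves the stated bound on $b_n$.

\medskip
\emph{Part II: the expansion.} Put $M(h)=C_1h^4+C_2/(nh)$ and
\[
L=\av{w\dot r(\eps-\nu)}-h^2b_n .
\]
We claim that, for any data-dependent grid point $(\theta,h)$,
\begin{align}
Q(\theta_0,h)&=-M(h)+o_P(a^2),\label{E1}\\
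Q(\theta,h)-Q(\theta_0,h)&=\delta^\top L-\tfrac12\delta^\top J\delta+o_P(\|\delta\|^2)+\tO(n^{-1/8}a\|\delta\|).\label{E2}
\end{align}
All coefficient arrays below are $Z$-admissible, being determined by the covariates and a grid point. By (\ref{score}), for $i\in\mathcal I$ and small $s$,
\begin{equation}\label{taylor}
\partial_r\psi(Y_i,r_0(U_i)+s;\alpha)=w_i\eps_i-q_is+O\big((1+|\eps_i|)s^2\big).
\end{equation}
By Lemma \ref{l:ker}, $e_i$ and $D_i$ are uniformly $o_P(1)$.

To prove (\ref{E1}), integrate (\ref{taylor}) from $0$ to $e_i$:
\[
Q(\theta_0,h)=\av{w\eps e}-\tfrac12\av{qe^2}+\tO(a^3).
\]
Here
\[
e_i^2=\Big[\bar e_i^{\,2}+\sum_jW_{ij}^2\eps_j^2\Big]+2\bar e_i\nu_i+S_i,\qquad
S_i=\sum_{j\ne k}W_{ij}W_{ik}\eps_j\eps_k .
\]
By Lemma \ref{l:ker}c) and (\ref{lln}), the bracket contributes $-M(h)+o_P(a^2)$ to $Q(\theta_0,h)$. The other terms are bounded as follows.
\begin{itemize}
\item $\av{w\eps e}$ and $\av{q\bar e\nu}$ are $\tO(n^{-1/2}a)$, by (\ref{lin}).
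\item $\av{wS}$ is a quadratic form with coefficients $A_{jk}=\sum_i\tau_iw_iW_{ij}W_{ik}$, $j\ne k$. They are $O(1/(nh))$ and have bounded row and column sums. So $s(A)=O(a)$, and Lemma \ref{l:form} gives $\tO(n^{-1/2}a)$.
\item $\av{w'\eps S}$ is a cubic form with coefficients $A_{ijk}=\tau_iw_i'W_{ij}W_{ik}$, $j\ne k$. Its indices are distinct because $W_{ii}=0$. Here $s(A)=O(1/(nh))$, and Lemma \ref{l:form} gives $\tO(n^{-1/4}a^2)$.
\end{itemize}
Since $n^{-1/2}\le n^{-1/10}a$, all of these are $o_P(a^2)$.

To prove (\ref{E2}), integrate (\ref{taylor}) from $e_i$ to $e_i+D_i$:
\[
Q(\theta,h)-Q(\theta_0,h)=\av{w\eps D}-\av{qeD}-\tfrac12\av{qD^2}+O\big(\av{(1+|\eps|)|D|(e^2+D^2)}\big).
\]
By Lemma \ref{l:ker}b) and $\ell_nd_n\to0$, we have $\rho_i=(1+\|Z_i\|)\,o_P(\|\delta\|)$. The last term is therefore $\tO(a^2\|\delta\|)+O_P(\|\delta\|^3)$, and (\ref{lln}) gives $\av{qD^2}=\delta^\top J\delta+o_P(\|\delta\|^2)$. The first two terms equal
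\[
\delta^\top L-\delta^\top\av{w\dot r(\bar e-h^2\beta)}+\delta^\top\av{w'\dot r\eps e}-\av{qe\rho}+\av{w\eps\bar\rho}+\av{w\eps(\rho-\bar\rho)} .
\]
We bound the five averages.
\begin{itemize}
\item The first is $\tO(ha)$ by Lemma \ref{l:ker}c), and the second is $\tO(n^{-1/2}a)$ by (\ref{lin}).
\item The third and fourth are $\tO(a\|\delta\|^2+n^{-1/8}a\|\delta\|)$ by Lemma \ref{l:ker}b), using $e_i=\tO(a)$ for the third and (\ref{lin}) for the fourth.
\item The fifth is a quadratic form with coefficients $\tau_iw_i\{W_{ij}(\theta)-W_{ij}\}$. By Lemma \ref{l:ker}a), $s(A)=\tO(\|\delta\|a/h)$, so Lemma \ref{l:form} gives $\tO(n^{-1/2}n^{-1/8}\|\delta\|)$.
\end{itemize}
In view of (\ref{rates}), this proves (\ref{E2}).

\medskip
\emph{Part III: the behavior of $\widehat h$.} By (\ref{lin}) and $b_n=o_P(1)$, we have $L=\tO(n^{-1/2})+o_P(h^2)=o_P(a)$. Since $M(h)$ has exact order $a^2$ and $J$ is positive definite, (\ref{E1}) and (\ref{E2}) give
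\[
Q(\theta,h)=-(1+o_P(1))\big\{M(h)+\tfrac12\delta^\top J\delta\big\}.
\]
From now on let $(\theta,h)$ be the grid point nearest to $(\widehat\theta,\widehat h)$. It maximizes $Q$ up to $O_P(n^{-4})$. Comparison with $(\theta_0,\hopt)$ yields $M(h)\le(1+o_P(1))M(\hopt)$. Now $M(s\hopt)/M(\hopt)=(s^4+4/s)/5$ is strictly convex in $s>0$, with minimum $1$ at $s=1$. Hence $h/\hopt$ and $\widehat h/\hopt$ tend to one in probability.

\medskip
\emph{Part IV: the behavior of $\widehat\theta$.} We first show that
\begin{equation}\label{Vn}
\av{w\dot r(\eps-\nu)}=n^{-1/2}V_n+o_P(n^{-1/2}).
\end{equation}
Put $x_i(\alpha)=\{\tau_iw(r_0(U_i),\alpha)-\tau_i^0w_i^*\}\dot r_i$. The left side of (\ref{Vn}) minus $n^{-1/2}V_n$ equals
\[
-\frac1n\sum\tau_i^0w_i^*\dot r_i\nu_i+\frac1n\sum x_i(\alpha)(\eps_i-\nu_i).
\]
The first average is $\tO(n^{-1/2}a)$. This follows from Lemma \ref{l:form} with $X_i=U_i$, $A_{ij}=w_i^*W_{ij}$ and $\xi_i=(\tau_i^0\dot r_i,\eps_i)$, which is centered given $U_i$ by Lemma \ref{l:pop}b).

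For the second average we must avoid logarithms, because $p_n$ and $\alpha-\alpha^*$ have no rate. Show the bandwidth $u$ in $W=W_u$, let $u$ range over $[\hopt/2,2\hopt]$, and consider the seminorm
\[
\Gamma(x)=\sup_u\frac{|x^\top(\eps-W_u\eps)|}n
\le\frac{|x^\top(\eps-W_{\hopt}\eps)|}n+\int\frac{|x^\top(u\,\partial_uW_u)\eps|}n\,\frac{du}u .
\]
As $K$ is Lipschitz, $u\,\partial_uW_u$ has, like $W_u$, entries $O(1/(nu))$, of which $O(nu)$ are nonzero in each row and column. This holds on an event determined by the covariates whose probability tends to one. If a vector $y$ depends only on the covariates and $\sigma_i^2=E(\eps_i^2\mid Z_i)$, the conditional second moment of $y^\top\eps$ is at most $n\|y\|_4^2\|\sigma\|_4^2$. So on that event, for $x$ depending only on the covariates,
\[
E[\Gamma(x)\mid Z_1,\dots,Z_n]=O\big(n^{-1/2}\|x\|_4\|\sigma\|_4\big),\qquad\|\sigma\|_4=O_P(1).
\]
Choose nonrandom intervals $N_n\subset N$ that shrink to $\alpha^*$ and contain $\alpha$ with probability tending to one. When $\alpha\in N_n$,
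\[
\Gamma(x(\alpha))\le\Gamma(x(\alpha^*))+\int_{N_n}\Gamma(\partial_\alpha x(s))\,ds .
\]
Because $\theta_n$ is nonrandom, the vectors on the right depend only on the covariates. Moreover $\|x(\alpha^*)\|_4=O_P(p_n^{1/8})$ and $\sup_{s\in N_n}\|\partial_\alpha x(s)\|_4=O_P(1)$. The conditional expectation of the right side is thus $o_P(n^{-1/2})$, and (\ref{Vn}) follows.

Finally, put $\delta^*=J^{-1}L$. By (\ref{Vn}) and Part I, $\delta^*=O_P(n^{-1/2}+n^{-2/5}d_n)=o_P(d_n)$, so $\theta_0+\delta^*\in\Theta_n$ with probability tending to one. By Part III, $\tO(n^{-1/8}a)=\tO(n^{-21/40})=o_P(n^{-1/2})$. Apply (\ref{E2}) at $\theta$ and at the grid point nearest to $\theta_0+\delta^*$, with the same $h$. Since $(\theta,h)$ maximizes $Q$ up to $O_P(n^{-4})$,
\[
\tfrac12(\delta-\delta^*)^\top J(\delta-\delta^*)\le o_P\big(\|\delta\|^2+\|\delta^*\|^2+n^{-1}\big).
\]
Therefore $\delta=\delta^*+o_P(\|\delta^*\|+n^{-1/2})$. Together with (\ref{Vn}) and $h/\hopt\to1$, this is (\ref{repr}). The central limit theorem for $V_n$ then gives (\ref{clt}).
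\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
For $\theta=(1,u)^\top$, the index is normal with variance $1+u^2$, and the conditional moments of $(Y,Z)$ given $Z^\top\theta=t$ are polynomials in $t$ with coefficients smooth in $u$. We have $w^*=1$, $\dot r=Z^{(2)}$, $\beta(t)=-K_1t$ and $I=J=P(|U|\le t_c)$, where $t_c>0$ solves $f_0(t_c)=c$. So all the assumptions hold, with $N=[1/2,2]$, and
\[
b_n=-\frac{K_1}n\sum\tau_iZ_i^{(1)}Z_i^{(2)} .
\]
Given the variables $T_i=Z_i^\top\theta_n$, the $\tau_i$ are fixed and the products $Z_i^{(1)}Z_i^{(2)}$ are independent, with means $d_n(T_i^2-1-d_n^2)/(1+d_n^2)^2$. The deviation of $b_n$ from its conditional mean is $O_P(n^{-1/2})=o_P(d_n)$. Since $p_n=o_P(1)$,
\[
\frac{b_n}{d_n}\longrightarrow K_1\int_{-t_c}^{t_c}(1-t^2)f_0(t)\,dt=2K_1ct_c>0
\]
in probability. By (\ref{repr}), for a constant $\mu>0$,
\[
\sqrt n(\widehat\theta-\theta_0)=J^{-1}V_n-n^{1/10-s}\{\mu+o_P(1)\}.\qedhere
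\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Let $\theta_n^\circ$ be the grid point nearest to $\theta_n$, and let $\tau^\circ$ be the corresponding trimming. We have $\tau_i\ne\tau_i^\circ$ only if $c$ lies between $\widehat f_i(\theta_n,h_n)$ and $\widehat f_i(\theta_n^\circ,h_n)$. The expected distance between these two numbers is $O(h_n^{-2}n^{-5})=O(n^{-4})$. Hence
\[
\int_0^\infty\sum_nP(\tau\ne\tau^\circ)\,dc=\sum_nO(n^{-3})<\infty ,
\]
and $P(\tau\ne\tau^\circ)\to0$ for almost every $c$. For such $c$ we may assume that $\theta_n$ is a grid point. Parts I to III then apply and give $\widehat h/\hopt\to1$.

Suppose now that $\theta_n-\theta_0=o_P(n^{-1/10})$. Then (\ref{Gn}) gives $G_n=o_P(n^{-\eta})$ for some $\eta>0$. The distribution function of $f_0(U)$ is differentiable at almost every $c$, and at such a point Markov's inequality gives $p_n=O_P(n^{-\eta})$. By (\ref{lin}), replacing $\tau$ with $\tau^0$ on the left of (\ref{Vn}) costs $\tO(n^{-1/2}p_n^{1/4})=o_P(n^{-1/2})$. The proof of (\ref{Vn}) applies to $\tau^0$, and the rest of Part IV is unchanged. The last assertion holds because $I=J$ when $Var(Y\mid Z)=1/w^*$.
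\end{proof}

\begin{center}
REFERENCES
\end{center}

{\footnotesize
\begin{description}
\item \textsc{Bonami, A.} (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \textsl{Ann. Inst. Fourier}, \textbf{20}, 335--402.

\item \textsc{Boucheron, S., Lugosi, G. and Massart, P.} (2013). \textit{Concentration Inequalities}. Oxford University Press.

\item \textsc{de la Pe\~na, V.H. and Gin\'e, E.} (1999). \textit{Decoupling: From Dependence to Independence}. New York: Springer.

\item \textsc{Delecroix, M., Hristache, M. and Patilea, V.} (2006). On semiparametric M-estimation in single-index regression. \textsl{J. Statist. Plann. Inference}, \textbf{136}, 730--769.

\item \textsc{Escanciano, J.C., Jacho-Ch\'avez, D. and Lewbel, A.} (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. \textsl{J. Econometrics}, \textbf{178}, 426--443.

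\item \textsc{Gouri\'eroux, C., Monfort, A. and Trognon, A.} (1984). Pseudo maximum likelihood methods: theory. \textsl{Econometrica}, \textbf{52}, 681--700.

\item \textsc{H\"ardle, W., Hall, P. and Ichimura, H.} (1993). Optimal smoothing in single-index models. \textsl{Ann. Statist.}, \textbf{21}, 157--178.

\item \textsc{H\"ardle, W. and Marron, J.S.} (1985). Optimal bandwidth selection in nonparametric regression function estimation. \textsl{Ann. Statist.}, \textbf{13}, 1465--1481.

\item \textsc{Hristache, M., Li, W. and Patilea, V.} (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.

\item \textsc{Klein, R. and Shen, C.} (2010). Bias corrections in testing and estimating semiparametric, single index models. \textsl{Econometric Theory}, \textbf{26}, 1683--1718.

\item \textsc{Lopez, O., Patilea, V. and Van Keilegom, I.} (2013). Single index regression models in the presence of censoring depending on the covariates. \textsl{Bernoulli}, \textbf{19}, 721--747.

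\item \textsc{Newey, W.K.} (1994). The asymptotic variance of semiparametric estimators. \textsl{Econometrica}, \textbf{62}, 1349--1382.

\item \textsc{Sherman, R.P.} (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. \textsl{Ann. Statist.}, \textbf{22}, 439--459.

\item \textsc{Xu, J., Jia, Y., Chen, Y. and Chen, X.} (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\end{description}
}

\end{document}
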